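# Finding Small Time/State Representations Is at Least as Hard as Range Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exponentially long sequence of states can be described by a circuit that maps each state to the next one, or by a circuit that maps each time point to its state. Liberatore proved that the second description can be superpolynomially larger than the first, unless NP ⊆ P/poly. We study the cost of finding the second description when a small one exists. A randomized algorithm with an NP oracle finds one in expected polynomial time. We prove two lower bounds on doing so deterministically. First, range avoidance reduces to this problem in polynomial time, so removing the randomness would give circuit lower bounds of $\Omega(2^n/n)$ for $\mathrm{E}^{\mathrm{NP}}$. Second, in the black-box model the problem is strictly harder than range avoidance: a deterministic algorithm has cost exponential in the number of state variables, even with oracles for both NP and range avoidance.

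# 1 Introduction

Plans, and counterexamples to safety properties, are sequences of states that may be too long to write down. Liberatore [Lib05] compared several ways of storing them as circuits. Two of these are illustrated by the powers of 3 modulo a number $M$.

**Next state representation:** start from 1, and go from $s$ to $3s \bmod M$.

**Time/state representation:** on input $t$, compute $3^t \bmod M$ by repeated squaring.

The first is how a deterministic system is usually specified. The second allows jumping to any point of its evolution without simulating the steps in between. Translating the first into the second is therefore useful, but it is not always possible in polynomial size unless NP ⊆ P/poly [Lib05, Theorem 9]. Bäckström and Jonsson [BJ12, Theorem 30] proved a similar conditional separation between sequential and random access to STRIPS plans.

These results show that translation is hard because its result may be large. They do not cover the sequences for which one would actually want to translate, those that have a small time/state circuit. We ask how much hardness remains on these sequences. Formally, a translator is allowed time polynomial in the size of its input plus the size of the smallest correct output. Our results are listed in Figure 1.

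---

**Bounding matters:** a randomized translator with an NP oracle exists (Theorem 1). A deterministic translator with no oracle exists if and only if P = NP (Corollary 1).

**Range avoidance:** given a circuit with twice as many outputs as inputs, a single translation yields a string outside its range (Theorem 3). A deterministic translator with an NP oracle would therefore prove near-maximum circuit lower bounds for $\mathrm{E}^{\mathrm{NP}}$ (Corollary 3).

**Black boxes:** for circuits with oracle gates, every deterministic translator has cost $2^{\Omega(n)}$ on states of $O(n)$ bits, even if both satisfiability and range avoidance are solved for it (Theorem 4). No unproved assumption is used.

**Other representations:** between the two representations of sequences of actions, translation remains PSPACE-hard when the output is small (Theorem 5).

---

Figure 1: The results.

The first result limits how far the hardness theorems of [Lib05] can be strengthened. In particular, the $\Sigma_2^p$-hardness of telling instances with a small time/state plan from unsolvable ones does not extend to instances with a single action, unless the polynomial hierarchy collapses (Corollary 2).

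The second and third results are the main ones. They show that the remaining difficulty goes beyond that of satisfiability. There are explicit sequences that provably have small time/state circuits, yet producing these circuits deterministically, even with an NP oracle, would settle a central question of circuit complexity. In the black-box model, a supply of hard truth tables would still not be enough to translate all sequences.

The proofs draw on three earlier ideas:

- The upper bound adapts the learning algorithm of Bshouty et al. [BCG+96].
- The reduction from range avoidance builds on the work of Korten [Kor21], Chen, Hirahara and Ren [CHR24], and especially Li [Li24].
- The black-box bound follows a strategy that Atserias and Thapen [AT14] used for the ordering principle.

We explain what is taken from each where it is used.

# 2 Preliminaries

We define the translation problem, and then recall range avoidance and two results on algorithms with an NP oracle.

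## 2.1 Succinct Representations

A state is a string of bits of fixed length. Strings are identified with the numbers they denote. The *size* $\|C\|$ of a circuit is the number of bits in its description, which we assume to be at least the number of its inputs, outputs, and gates. A polynomial-time algorithm that uses a fixed auxiliary string of polynomial length can be turned into a circuit of polynomial size. We then say that the string is *hardwired*.

A *next state representation* is a triple $R=\langle s_0,C_{SS},N\rangle$, with $N$ in binary. It denotes the sequence $s_0,\ldots,s_{N-1}$ in which $s_{t+1}=C_{SS}(s_t)$. A *time/state circuit* for $R$ is a circuit $C$ with $\lceil\log_2 N\rceil$ inputs such that $C(t)=s_t$ for all $t<N$. We write $\mathrm{ts}(R)$ for the least size of such a circuit.

In [Lib05] the states of such a sequence are required to be distinct. Our upper bound does not need this condition. The sequences in our lower bounds satisfy it.

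**Definition 1 (Translator)** *A translator is an algorithm that, given $R$, outputs a time/state circuit for $R$. It is output-polynomial if its running time is bounded by a polynomial in $\|R\|+\mathrm{ts}(R)$. A randomized translator must always be correct, and the bound applies to its expected running time.*

A candidate circuit can be checked one step at a time.

**Definition 2 (Error)** *A time point $t<N$ is an error of $C$ if either $t=0$ and $C(0)\ne s_0$, or $t>0$ and $C(t)\ne C_{SS}(C(t-1))$.*

**Lemma 1** *A circuit $C$ is a time/state circuit for $R$ if and only if it has no errors. With an NP oracle one can, in polynomial time, either establish that $C$ has no errors or find a pair $(t,s_t)$ such that $C(t)\ne s_t$.*

*Proof.* By induction, $C$ is correct at all time points that precede its first error. This gives the first claim, since a correct circuit clearly has no errors.

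The first error $t$, if there is one, is found by binary search with the oracle. If $t=0$ we return $(0,s_0)$. Otherwise $C(t-1)=s_{t-1}$, so $s_t=C_{SS}(C(t-1))$ can be computed, and it differs from $C(t)$. □

This kind of local check goes back to a theorem of Meyer reported in [KL80]. It is also the basis of the $\Sigma_2^p$ upper bound in [Lib05, Theorem 18].

## 2.2 Range Avoidance, Sampling, and Derandomization

**Definition 3 (Range Avoidance)** *Given a circuit $G:\{0,1\}^{\ell}\to\{0,1\}^{2\ell}$ with $\ell\ge1$, find a string of $2\ell$ bits that is not a value of $G$.*

The problem comes from [KKMP21, Kor21]. A random string solves it with high probability, and an NP oracle can check the solution. No deterministic polynomial-time algorithm is known, even with an NP oracle.

We write E for deterministic time $2^{O(n)}$, and $\mathrm{E}^{\mathrm{NP}}$ for the same class with an NP oracle. We use the following two published results.

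**Uniform sampling [BGP00]:** given a satisfiable circuit, a uniformly random satisfying assignment can be generated in expected polynomial time with an NP oracle.

**Derandomization [KvM02]:** suppose that for some $\varepsilon>0$, a language in E requires circuits with SAT gates of size $2^{\varepsilon n}$ at all large lengths $n$. Then for every $T$ one can compute, in time polynomial in $T$, a list of strings of $T$ bits with the following property. Every circuit with SAT gates and size at most $T$ that accepts at least half of its inputs accepts a prefix of a string in the list.

# 3 Succinct Sequences of States

## 3.1 Bounding Matters

Computing the last state of a sequence from its next state representation is PSPACE-hard, because the circuit can simulate one step of a Turing machine. We first show that the problem becomes much easier when $\mathrm{ts}(R)$ is small.

The algorithm is the majority-vote learner of [BCG+96], which is also used for collapse theorems in [KW98]. That learner needs correctly labelled counterexamples. We cannot compute $s_t$ for a time point of our choice, but Lemma 1 provides it at the first error.

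**Theorem 1** *There is a randomized output-polynomial translator with an NP oracle.*

*Proof.* The algorithm keeps a bound $k$, initially 1, and a list of pairs $(t,s_t)$, initially empty. Let $V$ be the set of circuits of size at most $k$ that have the right numbers of inputs and outputs and agree with the list. Let $r$ be the least odd integer such that $r\ge 8\ln(2N)$. The following round is repeated.

1. If $V$ is empty, double $k$ and start a new round.
2. Draw $r$ circuits from $V$, uniformly and independently. Let $C$ be their bitwise majority.
3. Apply Lemma 1. If $C$ has no errors, output it. Otherwise add the resulting pair to the list.

The output is correct by Lemma 1. The list only contains true pairs, so a smallest time/state circuit always agrees with it. Hence $k$ never exceeds $2\,\mathrm{ts}(R)$.

In a given round, call $t$ *safe* if at least three quarters of the circuits in $V$ output $s_t$ on input $t$. By Hoeffding's inequality, $C$ is wrong at a given safe time point with probability at most $e^{-r/8}\le 1/(2N)$. With probability at least $1/2$, therefore, $C$ is right at all safe time points. In that case either the algorithm stops, or the new pair removes at least a quarter of $V$.

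Since $|V|<2^{k+1}$, this happens $O(k)$ times for each value of $k$, and $O(\mathrm{ts}(R))$ times in all. The number of rounds is thus dominated by a sum of $O(\mathrm{ts}(R))$ geometric variables of parameter $1/2$. Each round takes expected time polynomial in $\|R\|$, $k$, and the number of earlier rounds. The expected total time is polynomial. □

The oracle cannot be dispensed with unless satisfiability is easy.

**Theorem 2** *From a formula $F$ one can build in polynomial time a representation $R$ such that $\mathrm{ts}(R)$ is polynomial in the size of $F$, and the last state contains the least model of $F$, or $\bot$ if there is none.*

*Proof.* Let $F$ have $n$ variables. States are pairs $(t,z)$, the initial state is $(0,\bot)$, and $N=2^n+1$. The successor of $(t,z)$ is $(t+1,t)$ if $z=\bot$ and $t$ is a model of $F$. Otherwise it is $(t+1,z)$.

If $x$ is the least model, the state at time $t$ is $(t,\bot)$ for $t\le x$ and $(t,x)$ afterwards. A circuit with $x$ hardwired computes it. If there is no model, the state is always $(t,\bot)$. □

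Finding the least model is complete for polynomial time with an NP oracle [Kre88].

**Corollary 1** *A deterministic output-polynomial translator with no oracle exists if and only if* P = NP.

*Proof.* Such a translator decides satisfiability by Theorem 2. Conversely, consider the question of whether some circuit of size at most $k$, whose description begins with a given string, has no errors. For $k$ in unary this is in $\Sigma_2^p$. If P = NP, we can try $k=1,2,\ldots$ and then build a circuit bit by bit. □

Theorem 1 also has a consequence for planning. A POLYPLAN instance [Lib05] consists of an initial state, a goal state, and a set of actions, each given as a circuit from states to states.

The *gap problem* is the following. Given an instance and a number $k$ in unary, distinguish the case in which some plan has a time/state circuit of size at most $k$ from the case in which no plan exists. The reduction in [Lib05, Theorem 18] shows that this problem is $\Sigma_2^p$-hard with four actions. Plan existence is PSPACE-hard already with one action, so one may expect the gap problem to remain $\Sigma_2^p$-hard in that case too.

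**Corollary 2** *If the gap problem is $\Sigma_2^p$-hard under polynomial many-one reductions on instances with one action, then the polynomial hierarchy equals $\mathrm{BPP}^{\mathrm{NP}}$.*

*Proof.* Let states have $n$ bits. Change the action so that it leaves the goal state fixed, and let $R$ represent the first $2^n$ states generated from the initial one. A plan exists if and only if the last of them is the goal.

If a plan has a circuit of size $k$, then $\mathrm{ts}(R)$ is polynomial in $k$ and the size of the instance: we use that circuit until the goal is first reached, and output the goal afterwards. Run the translator of Theorem 1 for three times the corresponding bound on its expected time. Accept if it stops and the last state is the goal.

This solves the gap problem with one-sided error at most $1/3$, so $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The claim follows from the theorem that NP ⊆ BPP implies PH = BPP [Zac88], relativized to an NP oracle. □

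## 3.2 Complexity: Range Avoidance

Theorems 1 and 2 differ only in the use of randomness. We now show that this difference is substantial.

The construction uses the binary tree of [GGM86], which was applied to pigeonhole principles by Jeřábek [Jeř04] and to range avoidance by Korten [Kor21]. Chen, Hirahara and Ren [CHR24] considered succinct descriptions of the history of Korten's algorithm. Li [Li24] observed that if the tree is visited in post-order, all the labels computed before the first failure can be recovered from a few of them. He used this to solve range avoidance by symmetric alternation.

The computation in these papers calls an NP oracle. We need a sequence generated by an ordinary circuit, so each call is replaced by an exhaustive search on a fixed schedule. What must be shown is that every intermediate state, including those inside the searches, can still be computed directly from its time point.

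**Theorem 3** *From a circuit $G:\{0,1\}^{\ell}\to\{0,1\}^{2\ell}$ one can build in polynomial time a representation $R$ such that $\mathrm{ts}(R)$ is polynomial in $\|G\|$, and the last state contains a string outside the range of $G$.*

*Proof.* We define a labelled tree, then the sequence that computes its labels, and finally a time/state circuit for this sequence.

**The tree.** Let $d=2\ell$. The nodes are the strings of length at most $d$, and the children of an inner node $v$ are $v0$ and $v1$. We go through the nodes in post-order, giving each a *target* of $2\ell$ bits and then a *label* $\lambda(v)$ of $\ell$ bits:

- the target of a leaf $v$ is $v$ itself;
- the target of an inner node $v$ is $\lambda(v0)\lambda(v1)$;
- $\lambda(v)$ is the least preimage under $G$ of the target of $v$.

We stop at the first node $v^*$ whose target $y^*$ has no preimage. Such a node exists, because every string of $2\ell$ bits is the target of a leaf. It is not the root, which comes after all leaves. The nodes before $v^*$ are called *labelled*.

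The *anchors* are the children of $v^*$, if it has any, and the nodes $u0$ such that $u1$ is a prefix of $v^*$. There are at most $d+2$ anchors. By the definition of post-order, the labelled nodes are exactly the anchors and their descendants.

Every labelled inner node satisfies $G(\lambda(v))=\lambda(v0)\lambda(v1)$. Hence, given the labels of the anchors, any label can be computed with at most $d$ evaluations of $G$.

**The sequence.** Let $N=2^d(d+1)(2^\ell+1)+1$. Every $t<N-1$ can be written uniquely as

$$t=\bigl(y(d+1)+j\bigr)(2^\ell+1)+x,\qquad y\in\{0,1\}^d,\quad 0\le j\le d,\quad 0\le x\le 2^\ell .$$

The time points with the same $y$ and $j$ form a *chunk*. The chunk *belongs* to the node $v$ if $y=v1^j$, and it is *idle* if there is no such node. Every node has exactly one chunk, and the chunks of the nodes occur in post-order.

A state consists of:

- the clock $t$;
- registers $r_{i,b}$ of $\ell$ bits, for $1\le i\le d$ and $b\in\{0,1\}$, initially zero;
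- a register $p$ for the preimage found in the current chunk, initially $\bot$;
- a register $z$ for the result, initially $\bot$.

Every step increases the clock, so the states are distinct. Nothing else changes if $z\ne\bot$, or if the current chunk is idle or belongs to the root.

Otherwise, let the chunk belong to a node $v$ of length $i$ with last bit $b$. Let $\tau=v$ if $i=d$, and $\tau=r_{i+1,0}\,r_{i+1,1}$ if $i<d$. The step is as follows.

- If $x<2^\ell$, $p=\bot$, and $G(x)=\tau$, set $p$ to $x$.
- If $x=2^\ell$ and $p\ne\bot$, copy $p$ into $r_{i,b}$ and reset $p$ to $\bot$.
- If $x=2^\ell$ and $p=\bot$, set $z$ to $\tau$.

The conditions refer to the state before the step, so at most one of them applies. A next state circuit for this rule can be built in polynomial time.

**The time/state circuit.** Let $t^*$ be the last time point in the chunk of $v^*$. We claim that the state at each time $t\le t^*$, with coordinates $(y,j,x)$, is as follows.

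1. $z=\bot$.
2. $r_{i,b}=\lambda(u)$, where $u$ is the last node of length $i$ ending in $b$ whose chunk precedes the chunk of $t$. If there is no such node, $r_{i,b}$ is zero.
3. $p=\lambda(v)$ if the chunk of $t$ belongs to a labelled node $v$ and $\lambda(v)<x$. Otherwise $p=\bot$.

The proof is by induction on $t$. During the chunk of an inner node $v$, the two nodes of length $|v|+1$ named in item 2 are $v0$ and $v1$. Therefore $\tau$ is the target of $v$, as it also is when $v$ is a leaf. The scan over $x$ sets $p$ exactly when it meets the least preimage of $\tau$, which gives item 3. If $v$ is labelled, the last step of its chunk stores $\lambda(v)$ and resets $p$, which gives the three items for the next chunk. Idle chunks change only the clock.

In the chunk of $v^*$ no preimage is found, so the step at time $t^*$ sets $z=y^*$. From then on only the clock changes. In particular, the last state contains $y^*$.

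Now hardwire $v^*$, $y^*$, and the labels of the anchors. Given $t\le t^*$, the node $u$ of item 2 can be found by binary search, because nodes of the same length have their chunks in increasing order. All labels in items 2 and 3 can be computed from the anchors. For $t>t^*$, take the state at time $t^*$, set its clock to $t$, and set $z=y^*$. This takes time polynomial in $\|G\|$, and so gives a time/state circuit of polynomial size. □

The theorem is already meaningful for one explicit family of sequences.

**Corollary 3** *There are representations $R_1,R_2,\ldots$ such that $R_m$ can be built in time $2^{O(m)}$, $\mathrm{ts}(R_m)\le 2^{O(m)}$, and the following holds. If time/state circuits for them can be found in deterministic time $2^{O(m)}$ with an NP oracle, then some language in $\mathrm{E}^{\mathrm{NP}}$ requires $\Omega(2^m/m)$ gates at all large lengths $m$. In particular, this lower bound follows from the existence of a deterministic output-polynomial translator with an NP oracle.*

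*Proof.* For a small constant $c>0$ and all large $m$, every circuit with $m$ inputs and at most $c2^m/m$ gates can be encoded in $2^{m-1}$ bits. Let $G_m$ map such an encoding to the truth table of the circuit, and map invalid encodings to zero. A circuit for $G_m$ can be built in time $2^{O(m)}$. Let $R_m$ be obtained from it by Theorem 3.

The last state of $R_m$ contains a truth table that needs more than $c2^m/m$ gates. On an input of length $m$, the language is decided by finding a time/state circuit for $R_m$, evaluating it at the last time point, and looking the input up in the table. □

Lower bounds of this strength are known for symmetric exponential time [CHR24, Li24], and related ones for exponential time with Merlin–Arthur queries [RW26]. As far as we know, no superpolynomial bound is known for $\mathrm{E}^{\mathrm{NP}}$.

In the other direction, a lower bound against a stronger kind of circuit removes the randomness from Theorem 1.

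**Corollary 4** *If, for some $\varepsilon>0$, a language in* E *requires circuits with SAT gates of size $2^{\varepsilon n}$ at all large lengths $n$, then there is a deterministic output-polynomial translator with an NP oracle.*

*Proof.* For $b=1,2,4,\ldots$, consider the circuit with SAT gates that accepts the random strings on which the translator of Theorem 1 stops within $b$ steps. Run the translator for $b$ steps on each string of the list that [KvM02] provides for the size of this circuit. Every output is correct. Some run stops as soon as $b$ is at least twice the expected running time. □

## 3.3 Complexity: Black-Box Translations

Corollary 3 concludes hardness against ordinary circuits, while Corollary 4 assumes hardness against circuits with SAT gates. For range avoidance there is no such gap: with an NP oracle, a truth table that is hard for ordinary circuits is enough to solve it [Kor21]. A reduction from translation to range avoidance would close the gap for translation as well. We prove that no such reduction works in the black-box model.

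In this section all circuits may contain gates that evaluate an unknown *oracle*, which is a fixed tuple of functions on strings. The sequence denoted by a representation then depends on the oracle.

**Definition 4 (Black-Box Translator)** *A black-box translator is a deterministic procedure that may ask two kinds of questions.*

- ***Satisfiability:*** *it submits a circuit with one output, and is told whether the circuit is satisfiable.*
- ***Avoidance:*** *it submits a circuit with more outputs than inputs, and receives some string outside its range.*

*It must output a time/state circuit, whichever legal answers it receives. Its cost is the total size of the submitted circuits and of the output. All other computation is free.*

Reading a bit of the oracle is a special case of a satisfiability question.

Wilson [Wil85] gave an oracle relative to which $\mathrm{E}^{\mathrm{NP}}$ has small circuits. Together with Theorem 3, this already shows that satisfiability questions alone do not suffice. Avoidance questions are harder to handle, because their answers have no short certificates that an adversary could fix.

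Atserias and Thapen [AT14] met the same difficulty in bounded arithmetic, for the principle that every finite linear order has a least element. They restricted the oracle so that one answer is legal for all remaining oracles, and we follow this strategy. Their theorem does not directly give ours, since we do not know how to reduce the ordering principle to translation. A scan for the least element passes through many temporary minima, and a small circuit need not be able to list them.

We overcome this by giving every element but one a unique *tag*. The exceptional element serves as a key to all the tags.

Fix $n\ge180$, and let

$$T=2^{\lfloor n/12\rfloor},\qquad Q=8T^3,\qquad L=2T+4 .$$

Note that $T\ge 2^{15}$, $T\ge n$, and $T^{12}\le 2^n$.

A *chain* is a list $y_1,\ldots,y_m$ of $m\ge 1$ distinct strings of $n$ bits, together with tags $w_1,\ldots,w_{m-1}\in\{0,\ldots,Q-1\}$. The *last element* $y_m$ has no tag. The oracle of the chain consists of three functions:

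- $A(y)=1$ if and only if $y$ is in the chain;
- $B(y,w)=1$ if and only if $y=y_i$ and $w=w_i$ for some $i<m$;
- $H(y,y')=w_i$ if $y=y_i$ and $y'=y_j$ with $i<j$, and $H(y,y')=\bot$ otherwise.

**Lemma 2** *There is a representation $R_n$, of size polynomial in $n$ and with states of $O(n)$ bits, such that for every chain the last state contains the last element, and the sequence has a time/state circuit of size polynomial in $n$.*

*Proof.* Let $N=2^n(Q+1)+1$, and write $t=y(Q+1)+w$ with $0\le w\le Q$. States are triples $(t,f,z)$, starting from $(0,0,\bot)$. Each step increases the clock. If $w<Q$, it replaces $f$ by $f\vee B(y,w)$. If $w=Q$, it sets $z=y$ provided that $A(y)=1$ and $f=0$, and in any case it resets $f$ to 0.

The only element of the chain without a tag is $y_m$. Hence $z=\bot$ as long as $y\le y_m$, and $z=y_m$ afterwards. At the last time point $f=0$. At the other time points, $f=1$ if and only if $y$ has a tag smaller than $w$. This holds if and only if $H(y,y_m)\ne\bot$ and $H(y,y_m)<w$. A circuit with $y_m$ hardwired therefore computes the state from $t$. □

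It remains to show that the last element is hard to find. We first prepare a single string from which all avoidance questions can be answered.

Let $G$ be a circuit with $\ell$ inputs and more than $\ell$ outputs, and let $u\in\{0,1\}^\ell$. Set $u_L=u$. For $i=L,\ldots,1$, write the first $\ell+1$ bits of $G(u_i)$ as $u_{i-1}g_i$, where $g_i$ is a single bit. We say that the pair $(G,u)$ *generates* the string $g_1\cdots g_L$. This string depends on the oracle.

A chain is *over* a set $P$ if all its elements are in $P$.

**Lemma 3** *There are a set $P\subseteq\{0,1\}^n$ with $|P|\ge Q$ and a string $g\in\{0,1\}^L$ such that, for every chain over $P$, no pair $(G,u)$ with $\|G\|\le T$ generates $g$.*

*Proof.* Put each string in $P$ independently with probability $p=2Q/2^n$. By Chebyshev's inequality, $Q\le|P|\le3Q$ except with probability at most $2/Q$.

In a chain of at most $3Q$ elements, the *type* of a string is either "absent", or its position together with its tag or the indication that it has none. There are at most $K=4Q^2$ types other than "absent". The value of $A$, $B$, or $H$ on given arguments is determined by the types of the one or two strings of $n$ bits among them.

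Fix $(G,u)$. The generated string is computed with at most $LT$ oracle calls. It is therefore computed by a decision tree of depth at most $2LT$ that asks for the types of strings, and never asks about the same string twice on a path. This tree does not depend on $P$.

Call a leaf *alive* if all strings that are not absent on its path belong to $P$. If there are $j$ such strings, the leaf is alive with probability $p^j$. Every inner node has one branch for "absent" and at most $K$ others. By induction on the depth, the expected number of alive leaves is at most

$$(1+pK)^{2LT}\le \exp\!\left(\frac{48\,T^2Q^3}{2^n}\right)\le\exp\!\left(\frac{2^{15}\,T^{11}}{2^n}\right)\le e ,$$

where we used $L\le 3T$.

There are fewer than $2^{2T+1}$ pairs $(G,u)$. By Markov's inequality, their trees have fewer than $2^{2T+4}=2^L$ alive leaves in total, except with probability at most $e/8$. Since $2/Q+e/8<1$, some set $P$ satisfies both this bound and $Q\le|P|\le3Q$.

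Choose a string $g$ that is not the output of any alive leaf. For every chain over $P$, the computation of every tree ends in an alive leaf. Hence no pair generates $g$. □

We next show that restricting to chains over $P$ does not help against satisfiability questions. A *fact* is an equation that gives one value of $A$, $B$, or $H$. An *existential question* is a collection of sets, each of at most $T$ facts. Its answer is "yes" if the oracle satisfies all the facts in one of the sets.

Satisfiability of a circuit with at most $T$ oracle gates is an existential question: there is one set for each input and each accepting evaluation on that input.

**Lemma 4** *If $|P|\ge Q$, no deterministic procedure finds the last element of every chain over $P$ with at most $3T^2$ existential questions.*

*Proof.* We answer the questions while keeping a set $\rho$ of facts, initially empty. If the question contains a set $\sigma$ such that some chain over $P$ satisfies $\rho\cup\sigma$, we add one such $\sigma$ to $\rho$ and answer "yes". Otherwise we answer "no".

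At every stage, some chain over $P$ satisfies $\rho$, and every such chain agrees with all the answers given so far. When the procedure stops, $|\rho|\le3T^3<Q$. Let $Y$ be the set of strings of $n$ bits that occur as arguments in $\rho$. Then $|Y|\le 6T^3\le Q-2$.

Take a chain over $P$ that satisfies $\rho$, and any $z\in P\setminus Y$. Modify the chain as follows.

1. Delete the elements outside $Y$, keeping the order and the tags of the others.
2. If the old last element $y$ remains, give it a tag $w$ such that $\rho$ contains no fact about $B(y,w)$. This is possible because $|\rho|<Q$.
3. Append $z$ as the new last element.

The facts of $\rho$ about $A$ and $B$ remain true by construction. Consider a fact about $H(y,y')$, where $y,y'\in Y$. The modification does not affect whether both strings are in the chain with $y$ before $y'$. If they are, then $y$ was not the old last element, and its tag is unchanged. Hence this fact also remains true.

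The new chain thus agrees with all answers, and its last element is $z$. There are at least two choices of $z$, so the procedure is wrong on some chain. □

The three lemmas give the lower bound.

**Theorem 4** *For every $n\ge180$ there are a representation $R_n$, of size polynomial in $n$ and with states of $O(n)$ bits, and a set of oracles such that:*

1. *for each of these oracles, the sequence has a time/state circuit of size polynomial in $n$;*
2. *every black-box translator that is correct for $R_n$ on all these oracles has cost greater than $2^{\lfloor n/12\rfloor}$, for some oracle in the set and some legal answers.*

*Proof.* The oracles are those of the chains, and the first claim is Lemma 2. Suppose that a correct translator always has cost at most $T$. Take $P$ and $g$ from Lemma 3. We simulate the translator on the chains over $P$, using only existential questions.

A satisfiability question is already existential. Consider an avoidance question about a circuit $G$ with $\ell$ inputs. Set $u_0=0^\ell$. For $i=1,\ldots,L$, search for the least $u_i$ such that $G(u_i)$ begins with $u_{i-1}g_i$. Each search takes at most $\ell+1\le\|G\|$ existential questions.

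If all $L$ searches succeeded, $(G,u_L)$ would generate $g$, contrary to Lemma 3. Hence some search fails. The corresponding string $u_{i-1}g_i$, padded with zeros, is outside the range of $G$, and we return it as the answer.

All answers are legal, so the translator outputs a time/state circuit within cost $T$. With $n$ further questions we evaluate the field $z$ of this circuit at time $N-1$, and obtain the last element of the chain.

A submitted circuit of size $s$ gives rise to at most $Ls$ existential questions. The total is therefore at most $LT+n\le3T^2$, which contradicts Lemma 4. □

The proofs of Theorems 1, 2, and 3 apply without change to circuits with oracle gates. In the black-box model, therefore, translation solves both satisfiability and range avoidance, while the two together do not solve translation at subexponential cost. Moreover, truly random bits reduce the cost of translating $R_n$ to a polynomial. Truth tables of high circuit complexity, which avoidance questions supply, do not.

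We do not know a standard class for which output-polynomial translation is unconditionally complete. Korten and Pitassi [KP24] reduced range avoidance to the linear ordering principle. We leave open whether that problem reduces to translation, or conversely.

# 4 Succinct Sequences of Actions

Liberatore also considers two representations of sequences of actions. Both contain an initial state, a set of actions, and a length. A *next action* circuit maps each state of the sequence to the action executed in it. A *time/action* circuit maps each time point to the action executed at that time. Output-polynomial translators are defined as in Definition 1, and must keep the set of actions unchanged.

The results of Section 3 hold for translating either of these representations into a time/state circuit. For the upper bound, Lemma 1 only needs $s_t$ to be computable in polynomial time from $s_{t-1}$ and $t$. For the lower bounds, a next state circuit can be taken as the only action.

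The situation is different when the target is a representation of actions. Its correctness cannot be checked one step at a time, and a small output does not make translation easier. The second construction below uses the state-swapping device of [Lib05, Theorem 12].

**Theorem 5** *Translating next action circuits into time/action circuits is* PSPACE-*hard on plans that have circuits of polynomial size of both kinds, and so is the converse translation. In each direction, a deterministic output-polynomial translator with no oracle exists if and only if* P = PSPACE.

*Proof.* Fix a PSPACE-complete language and an input, and let $b\in\{0,1\}$ be the answer. We can build in polynomial time a number $D$ and an action *run* that simulates a machine for the language with a clock. It goes through distinct states, and after exactly $D$ steps it reaches $e_b$, where $e_0$ and $e_1$ are two fixed states. The action *swap* exchanges $e_0$ and $e_1$. The actions $\mathit{stop}_0$ and $\mathit{stop}_1$ both lead to a new goal state.

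Consider the plan $\mathit{run}^D\,\mathit{stop}_b$. A next action circuit for it can be built without knowing $b$: it chooses $\mathit{stop}_c$ in the state $e_c$, and *run* elsewhere. A small time/action circuit exists, with $b$ hardwired. Every time/action circuit for this plan reveals $b$ on input $D$.

Consider now the plan $\mathit{run}^D\,\mathit{swap}\;\mathit{stop}_0$, whose states are distinct. A time/action circuit for it can be built without knowing $b$. A small next action circuit exists, with $b$ hardwired. Every next action circuit for this plan chooses *swap* in the state $e_1$ if and only if $b=1$.

This proves hardness in both directions. Conversely, one can check in polynomial space whether a given circuit represents a given sequence. If P = PSPACE, a smallest circuit can then be built bit by bit, as in Corollary 1. □
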